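\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Rk}{\mathfrak R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\F}[1]{\|#1\|_F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The Sharp Minimax Risk of Low-Rank Plus Sparse Denoising,\\ with and without Transfer}
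\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax risk, including its leading constant, of estimating the sum of a rank-$r$ matrix and an $s$-sparse matrix of size $p\times q$ in Gaussian noise. As $s/(pq)\to0$ with $s\ge1$, it equals
\[
(1+o(1))\,\sigma^2\{r(p+q-r)+2s\log(pq/s)\},
\]
uniformly over all ranks and aspect ratios. No incoherence, spikiness, support or signal-strength condition is needed, although the two components may then be unbounded and cancel each other. We also solve the anchored transfer model of Chen, Chai, Liu and Yan, in which $r_0$ inherited directions on each side interact freely with $r$ new ones. When $\min(r_0,r)=o(p+q)$, the inherited structure adds exactly $\sigma^2r_0^2$ to the leading term. The constant is attained without knowing $r$ or $s$, survives small errors in the anchors, and under incoherence also governs the separate recovery of the two components. The results are information-theoretic.

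\medskip\noindent\textbf{Keywords:} Low-rank plus sparse matrices; sharp minimax constants; transfer learning; metric entropy; mutual information.
\end{abstract}

\section{Introduction}

Large data matrices are often explained by a few latent factors together with a few exceptional entries. When a related data set has already been analyzed, some of the factors and exceptions are known in advance. Two basic questions follow: how accurately can such a matrix be estimated, and how much is the earlier analysis worth? Error bounds with unspecified constants answer neither question exactly. They cannot even show that transfer helps when half of the structure is inherited.

We address the \textbf{sharp minimax risk of low-rank plus sparse denoising}, both for a single task and in the transfer model of \citet{chen2026}. That model embeds source subspaces in a larger target space, adds new latent directions and sparse edits, and leaves all coefficients free.

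Existing guarantees for the sum of the two structures hold up to constants, and assume that the low-rank part is incoherent or has small entries \citep{agarwal2012,chen2021,chai2024,chen2026}. Sharp constants have been studied for each structure alone \citep{donoho1992,donoho2014,gavish2017}.

We prove an \textbf{additivity law}. Each free parameter of the low-rank part costs $\sigma^2$, each sparse entry costs $2\sigma^2\log(pq/s)$, and the interaction of the two parts costs nothing to first order.

\textbf{Novelty and technical challenges.}
There are two obstacles. The first is that generic model selection over sparse supports produces a cross term between the two complexities. This changes the constant whenever they are comparable. The second is that a small sum need not have small components. For arbitrary vectors $x,y$,
\begin{equation}\label{eq:cancel}
\begin{pmatrix}\lambda&y^\top\\ x&xy^\top/\lambda\end{pmatrix}-\lambda e_1e_1^\top
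\longrightarrow\begin{pmatrix}0&y^\top\\ x&0\end{pmatrix}\qquad(\lambda\to\infty),
\end{equation}
although the left side has $r=s=1$. Thus one cannot estimate the components and then add the estimates.

Our proof uses a different decomposition. Near any point, the model can be cut into cells, at a negligible cost in information. Within a cell, every matrix is close to a sum $X+E$. Here $X$ lies in one translate of a low-rank cone, while $E$ has no large singular values and has only the entropy of a sparse support. The matrix $E$ need not be sparse. Differences of the $X$'s are nearly orthogonal to differences of the $E$'s, and a comparison of mutual informations turns this into additivity of risks.

\textbf{Contributions.}

$\bullet$ We find the sharp minimax risk of low-rank plus sparse denoising at every rank, assuming only that the fraction of sparse entries vanishes (Corollary~\ref{cor:plain}).

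$\bullet$ We find the sharp minimax risk of anchored transfer, including the interactions between inherited and new directions (Theorem~\ref{thm:main}).

$\bullet$ We extend the result to component recovery, estimated anchors and unknown complexity (Corollaries~\ref{cor:components}, \ref{cor:robust} and~\ref{cor:adapt}).

\subsection{Related Work and Our Distinction}

\textbf{Low-Rank Plus Sparse Estimation.}
Exact recovery without noise goes back to \citet{chandrasekaran2011} and \citet{candes2011}. In noise, \citet{agarwal2012} obtain minimax rates under a spikiness bound, and \citet{chen2021} analyze the convex program under incoherence and random supports. \citet{chai2024} allow arbitrary noise under incoherence and a sparsity restriction of order $p/r^3$. The failure of closedness seen in \eqref{eq:cancel} is studied by \citet{tanner2019}. \textbf{In contrast}, we obtain the leading constant over the unrestricted class. Our noise model is narrower than that of \citet{chai2024}.

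\textbf{Sharp Constants.}
The constant $2s\log(pq/s)$ for sparsity alone is due to \citet{donoho1992}. For low rank alone, \citet{donoho2014} prove the lower bound $r(p+q-r-1)$ and show that singular value soft thresholding is asymptotically within a factor of three of it. For fixed rank and square matrices, the shrinker of \citet{gavish2017} has asymptotic loss at most $2rp$. The pure low-rank bound is only an ingredient here. We prove it in Lemma~\ref{lem:lowrank} because we need uniformity in the rank and the signal. Our contribution is the law for the sum and for anchors.

\textbf{Anchored Transfer.}
\citet{chen2026} introduce the model and prove a deterministic upper bound for an incoherence-constrained least-squares estimator. They make no minimax claim. We give matching upper and lower bounds in Gaussian noise. Anchored matrices also appear inside our proof for the single-task problem, where they describe cancellations such as \eqref{eq:cancel}.

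\textbf{Borrowed Tools.}
We use the I--MMSE identity \citep{guo2005}, a Gaussian interpolation in the spirit of \citet{guerra2002}, and exponential weights \citep{leung2006,dalalyan2008}. The geometric steps use row selection \citep{deshpande2006,guruswami2012} and the tensor-power rank argument \citep{welch1974,alon2009}. Describing a sparse low-rank matrix through a few of its own rows and columns is also the idea behind the minrank bound of \citet{golovnev2018}.

\section{Problem Setup and Transfer Model}

We observe $Y=\Theta+\sigma Z\in\R^{p\times q}$, where $Z$ has independent standard normal entries and $\sigma$ is known. The minimax risk of a class $\mathcal A$ is
\[
\Rk(\mathcal A)=\inf_{\widehat\Theta}\sup_{\Theta\in\mathcal A}\E\F{\widehat\Theta-\Theta}^2 .
\]
Let $\cM_r$ be the matrices of rank at most $r$, and $\cS_s$ those with at most $s$ nonzero entries. For subspaces $U,V$, let $U\otimes V$ be the matrices with columns in $U$ and rows in $V$.

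\subsection{Ambient and Representation Growth}

A source task supplies orthonormal frames $U_0\in\R^{p\times r_0}$, $V_0\in\R^{q\times r_0}$ and a matrix $S_0$. If the source dimensions are smaller, these are padded with zeros. Our results hold for arbitrary frames. Following \citet{chen2026}, the target is
\begin{equation}\label{eq:model}
\Theta=S_0+L+S,\qquad L=[U_0\ U_\Delta]\,A\,[V_0\ V_\Delta]^\top,\qquad S\in\cS_s .
\end{equation}
The unknown $U_\Delta,V_\Delta$ extend the anchors by $r$ orthonormal columns each, $r_0+r\le\min(p,q)$, and $A$ is arbitrary. Our $(r_0,r,s)$ is their $(r_1,\delta_{r,2},\delta_{s,2})$. We subtract $S_0$ from the data and let $\cT$ be the set of all sums $L+S$. For $r_0=0$, this is $\cM_r+\cS_s$.

\subsection{Reduction to a Sum of Three Cones}

Put $\cC=\operatorname{col}(U_0)\otimes\operatorname{col}(V_0)$. Every matrix in $\cC+\cM_r$ has the form of $L$ in \eqref{eq:model}. Conversely, if the block $A_{22}$ is invertible, then
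\[
L=U_0(A_{11}-A_{12}A_{22}^{-1}A_{21})V_0^\top+(U_0A_{12}A_{22}^{-1}+U_\Delta)(A_{21}V_0^\top+A_{22}V_\Delta^\top).
\]
Hence $\cC+\cM_r+\cS_s$ is dense in $\cT$. By Fatou's lemma, taking a closure does not change a minimax risk. Let $Q$ be the orthogonal projection of $\R^{p\times q}$ onto $\cC^\perp$. Estimating the $\cC$-component by that of $Y$ gives
\begin{equation}\label{eq:reduce}
\Rk(\cT)\le\sigma^2r_0^2+\Rk(\cK),\qquad \cK=Q(\cM_r+\cS_s).
\end{equation}

\section{Estimation Method: Localization and Splitting}\label{sec:method}

We bound the Bayes risk of every finitely supported prior on $\cK$ by a two-stage rule. The minimax theorem then gives one estimator for the whole class.

\textbf{Localization.}
A small share of the information in $Y$ is spent on a least-squares pilot $\Theta_0\in\cK$. The rest is used by a minimax rule for the local class
\begin{equation}\label{eq:local}
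\cD=\{\Theta-\Theta_0:\ \Theta\in\cK,\ \F{\Theta-\Theta_0}\le\rho\}.
\end{equation}

\textbf{Splitting.}
The risk of the second stage is controlled through the following structure. Write $\|M\|_{(k)}=(\sum_{j\le k}\sigma_j(M)^2)^{1/2}$, where $\sigma_j(M)$ is the $j$th largest singular value. This is the largest inner product of $M$ with a matrix in $\cM_k$ of Frobenius norm at most one.

\begin{definition}\label{def:split}
An \emph{$(\eta,r',H,K)$-splitting} of $\cD$ is a partition into at most $K$ cells, together with maps $\Delta\mapsto X$ and $\Delta\mapsto E$ on $\cD$, such that:
\begin{enumerate}
\item[(i)] $\F{\Delta-X-E}\le\eta\rho$;
\item[(ii)] on each cell, $X$ stays in a single translate of $\cM_{r'}$;
\item[(iii)] $E$ takes at most $e^H$ values, $\F E\le2\rho$, and $\|E\|_{(2r')}\le\eta\rho$.
\end{enumerate}
\end{definition}

If $\eta$ and $\log K$ are small, the risk on $\cD$ is at most about $\Rk(\cM_{r'})+2\sigma^2H$ (Lemma~\ref{lem:add}). The main work is to construct splittings with $r'\approx r$ and with $H$ at most about $s\log(pq/s)$.

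\textbf{Computation.}
The method establishes the statistical limit. We do not claim that it runs in polynomial time.

\section{Theoretical Guarantees}

\textbf{Notation and regime.}
Set
\[
n=p+q,\qquad h=s\log(pq/s),\qquad \Psi=r_0^2+r(p+q-r)+2h,
\]
with $h=0$ if $s=0$. All parameters, including the anchors, may vary along a sequence of problems. The letter $C$ denotes universal constants.

\begin{assumption}\label{asp}
$pq\to\infty$, $\ s/(pq)\to0$, and $\min(r_0,r)/(p+q)\to0$.
\end{assumption}

The last condition is vacuous without anchors. It also holds whenever the rank increment is small relative to the dimension, which is the setting of \citet{chen2026}.

\begin{theorem}[Sharp minimax risk]\label{thm:main}
Under Assumption~\ref{asp},
\[
\Rk(\cT)=(1+o(1))\,\sigma^2\Big\{r_0^2+r(p+q-r)+2s\log\frac{pq}{s}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Since the theorem holds along every admissible sequence, the case $r_0=0$ has the following uniform form.

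\begin{corollary}[Single-task denoising]\label{cor:plain}
For every $\eps>0$ there is $\gamma>0$ such that, for all $p,q$, all $0\le r\le\min(p,q)$ and all $1\le s\le\gamma pq$,
\[
1-\eps\le\frac{\Rk(\cM_r+\cS_s)}{\sigma^2\{r(p+q-r)+2s\log(pq/s)\}}\le1+\eps .
\]
\end{corollary}

\textbf{Recovering the components.}
Separating $L$ from $S$ does require a restriction. Let $\mathcal P$ consist of the pairs $(L,S)$ in \eqref{eq:model} for which both frames have squared row norms at most $\nu$, and $S$ has at most $\kappa$ nonzero entries in each row and column.

\begin{corollary}[Component recovery]\label{cor:components}
Suppose that Assumption~\ref{asp} holds and $\kappa\nu\to0$. Then
\[
\inf_{\widehat L,\widehat S}\ \sup_{(L,S)\in\mathcal P}\E\big(\F{\widehat L-L}^2+\F{\widehat S-S}^2\big)\le(1+o(1))\sigma^2\Psi .
\]
The matching lower bound holds if some pair of frames extending the anchors has all squared row norms strictly below $\nu$, and $\kappa\ge\min\{s,\ 12s/\min(p,q)+3\log n\}$.
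\end{corollary}

\textbf{Quantitative comparison.}
For square matrices in Gaussian noise and exact anchors, \citet{chen2026} bound this component loss by $C\sigma^2\{r_0^2+rp+s\log(ep)\}$. They assume $\nu=\mu^2r_2/p$ and $s\le cp/(\mu^2r_2^3)$, where $r_2=r_0+r$. Corollary~\ref{cor:components} gives the optimal constant, and allows $o(p/(\mu^2r_2))$ edits in every row and column.

Corollary~\ref{cor:plain} also gives the risk of the best target-only estimator at rank $r_2$ and total sparsity $s_2=o(pq)$. The leading terms with and without transfer differ by
\[
\sigma^2\Big\{r_0(p+q-2r_2)+2s_2\log\frac{pq}{s_2}-2s\log\frac{pq}{s}\Big\}.
\]
For example, take $r_0=r=o(n)$ and $s_2=2s$. Then transfer asymptotically halves the minimax risk.

\section{Application to Estimated and Unreliable Anchors}

In practice the anchors are estimated from independent source data, on which we condition. The target is then only close to $\cT$. Let $\cT^\beta$ be the set of matrices within Frobenius distance $\beta$ of a point of $\cT$.

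\begin{corollary}[Estimated anchors]\label{cor:robust}
For $0<\eps\le1/2$, we have $\Rk(\cT^\beta)\le(1+3\eps)\Rk(\cT)+8\beta^2/\eps^3$. In particular, $\Rk(\cT^\beta)=(1+o(1))\sigma^2\Psi$ if Assumption~\ref{asp} holds and $\beta^2=o(\sigma^2\Psi)$.
\end{corollary}

Under the assumptions of \citet{chen2026}, their comparison point allows $\beta^2\le C\mathcal E_{\rm src}$, where $\mathcal E_{\rm src}$ is their source-error term. The next result removes the need to know the complexities, or whether the anchors are relevant.

\begin{corollary}[Adaptation]\label{cor:adapt}
There is an estimator depending only on $(Y,\sigma,U_0,V_0,S_0)$ with the following property. Along every sequence satisfying Assumption~\ref{asp} with $r+s\ge1$, its maximal risk over $S_0+\cT$ is $(1+o(1))\sigma^2\Psi$. The same estimator attains the constant of Corollary~\ref{cor:plain} over every unanchored class $\cM_r+\cS_s$ with $1\le s=o(pq)$.
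\end{corollary}

Thus irrelevant anchors cause no negative transfer at the level of the leading minimax term. The corollaries are proved in Appendix~\ref{app:cor}.

\section{Conclusion}

The minimax costs of inherited structure, new latent directions and sparse edits add, with sharp constants and without any identifiability assumption. We have not treated a fixed positive fraction of sparse entries, non-Gaussian noise, or efficient computation. When $r_0$ and $r$ are both proportional to $p+q$, our argument gives only the lower bound.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2012)]{agarwal2012} A.~Agarwal, S.~Negahban and M.~Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. \emph{Ann. Statist.} 40, 2012.
\bibitem[Alon(2009)]{alon2009} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.} 18, 2009.
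\bibitem[Cand\`es et~al.(2011)]{candes2011} E.~Cand\`es, X.~Li, Y.~Ma and J.~Wright. Robust principal component analysis? \emph{J. ACM} 58, 2011.
\bibitem[Chai and Fan(2024)]{chai2024} J.~Chai and J.~Fan. Structured matrix learning under arbitrary entrywise dependence and estimation of Markov transition kernel. arXiv:2401.02520, 2024.
\bibitem[Chandrasekaran et~al.(2011)]{chandrasekaran2011} V.~Chandrasekaran, S.~Sanghavi, P.~Parrilo and A.~Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.} 21, 2011.
\bibitem[Chen et~al.(2026)]{chen2026} E.~Chen, J.~Chai, X.~Liu and Y.~Yan. Transfer denoising of low-rank plus sparse matrices under ambient and rank growth. arXiv:2601.21873, 2026.
\bibitem[Chen et~al.(2021)]{chen2021} Y.~Chen, J.~Fan, C.~Ma and Y.~Yan. Bridging convex and nonconvex optimization in robust PCA: noise, outliers and missing data. \emph{Ann. Statist.} 49, 2021.
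\bibitem[Dalalyan and Tsybakov(2008)]{dalalyan2008} A.~Dalalyan and A.~Tsybakov. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. \emph{Mach. Learn.} 72, 2008.
\bibitem[Deshpande et~al.(2006)]{deshpande2006} A.~Deshpande, L.~Rademacher, S.~Vempala and G.~Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.} 2, 2006.
\bibitem[Donoho and Gavish(2014)]{donoho2014} D.~Donoho and M.~Gavish. Minimax risk of matrix denoising by singular value thresholding. \emph{Ann. Statist.} 42, 2014.
\bibitem[Donoho et~al.(1992)]{donoho1992} D.~Donoho, I.~Johnstone, J.~Hoch and A.~Stern. Maximum entropy and the nearly black object. \emph{J. Roy. Statist. Soc. B} 54, 1992.
\bibitem[Eaton(1989)]{eaton1989} M.~Eaton. \emph{Group Invariance Applications in Statistics}. IMS, 1989.
\bibitem[Gavish and Donoho(2017)]{gavish2017} M.~Gavish and D.~Donoho. Optimal shrinkage of singular values. \emph{IEEE Trans. Inform. Theory} 63, 2017.
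\bibitem[Golovnev et~al.(2018)]{golovnev2018} A.~Golovnev, O.~Regev and O.~Weinstein. The minrank of random graphs. \emph{IEEE Trans. Inform. Theory} 64, 2018.
\bibitem[Guerra and Toninelli(2002)]{guerra2002} F.~Guerra and F.~Toninelli. The thermodynamic limit in mean field spin glass models. \emph{Comm. Math. Phys.} 230, 2002.
\bibitem[Guo et~al.(2005)]{guo2005} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.
\bibitem[Guruswami and Sinop(2012)]{guruswami2012} V.~Guruswami and A.~Sinop. Optimal column-based low-rank matrix reconstruction. \emph{SODA}, 2012.
\bibitem[Leung and Barron(2006)]{leung2006} G.~Leung and A.~Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory} 52, 2006.
\bibitem[Tanner et~al.(2019)]{tanner2019} J.~Tanner, A.~Thompson and S.~Vary. Matrix rigidity and the ill-posedness of robust PCA and matrix completion. \emph{SIAM J. Math. Data Sci.} 1, 2019.
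\bibitem[Welch(1974)]{welch1974} L.~Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} 20, 1974.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

By scaling, take $\sigma=1$. Put $d=rn$, so that $d/2\le r(n-r)\le d$. We may assume $s\le pq/e$. Then $s\le h$ and $\log\binom{pq}{s}\le h+s$.

\subsection{Information comparison and additivity}

For a finitely supported random vector $X$ and independent standard Gaussian noise $Z$, define
\[
m_X(t)=\E\big\|X-\E[X\mid\sqrt tX+Z]\big\|^2,\qquad \cI_X(t)=I(X;\sqrt tX+Z).
\]
We use three standard facts.

First, $\Rk(\mathcal A)=\sup m_X(1)$ over finitely supported $X$ with values in $\mathcal A$, and a minimax rule exists. For finite $\mathcal A$ this is the usual minimax theorem. The general case follows from the finite intersection property: the rules with risk at most $c$ at a fixed point form a weakly compact ball in $L^2$, and each further risk constraint is convex and closed.

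Second, $m_X$ is nonincreasing and $\cI_X'=m_X/2$ \citep{guo2005}. Hence, for $0<\eps<1$,
\begin{equation}\label{eq:J}
m_X(1)\le J(X):=\frac2\eps\{\cI_X(1)-\cI_X(1-\eps)\}\le m_X(1-\eps).
\end{equation}
Also, if $X$ takes at most $e^H$ values, then $m_X(t)\le2\cI_X(t)/t\le2H/t$.

Third, a Bayes risk under squared loss is half the mean squared distance between two conditionally independent draws from the posterior.

\begin{lemma}[Comparison]\label{lem:compare}
Let $X=X_\omega$ and $\widetilde X=\widetilde X_\omega$ be functions of a finitely supported random label $\omega$, with values in possibly different Euclidean spaces. Suppose that
$\|X_\omega-X_{\omega'}\|^2\le\|\widetilde X_\omega-\widetilde X_{\omega'}\|^2+\gamma$ for all $\omega,\omega'$.
Then $\cI_X(t)\le\cI_{\widetilde X}(t)+t\gamma/4$.
\end{lemma}

\begin{proof}
Let $f(u)=I(\omega;\sqrt uX+Z,\sqrt{t-u}\,\widetilde X+\widetilde Z)$, with independent noises. Then $f(t)=\cI_X(t)$ and $f(0)=\cI_{\widetilde X}(t)$. Apply the I--MMSE identity to each observation conditionally on the other. With $\omega,\omega'$ drawn independently from the posterior given both observations,
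\[
f'(u)=\tfrac14\E\big(\|X_\omega-X_{\omega'}\|^2-\|\widetilde X_\omega-\widetilde X_{\omega'}\|^2\big)\le\gamma/4.\qedhere
\]
\end{proof}

\begin{lemma}[Additivity]\label{lem:add}
If $\cD$ has an $(\eta,r',H,K)$-splitting with $\eta\le1$, then for $0<\eps<1$,
\[
\Rk(\cD)\le\frac{\Rk(\cM_{r'})+2H}{1-\eps}+\frac{44\eta\rho^2+2\log K}{\eps}.
\]
\end{lemma}

\begin{proof}
Take $\Delta,\Delta'$ in one cell. Then $X-X'$ has rank at most $2r'$ and norm at most $8\rho$, so $|\langle X-X',E-E'\rangle|\le16\eta\rho^2$. The norms of $\Delta-\Delta'$ and $X-X'+E-E'$ differ by at most $2\eta\rho$, and their sum is at most $6\rho$. Therefore
\begin{equation}\label{eq:isometry}
\big|\F{\Delta-\Delta'}^2-\F{X-X'}^2-\F{E-E'}^2\big|\le44\eta\rho^2 .
\end{equation}
Consider first a finitely supported prior on one cell. Apply Lemma~\ref{lem:compare} in both directions to $\Delta$ and the pair $(X,E)$. With \eqref{eq:J} and \eqref{eq:isometry}, this gives
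\[
J(\Delta)\le J((X,E))+44\eta\rho^2/\eps\le m_X(1-\eps)+m_E(1-\eps)+44\eta\rho^2/\eps .
\]
Since $X$ lies in a translate of the cone $\cM_{r'}$, we have $m_X(t)\le\Rk(\cM_{r'})/t$. Also $m_E(t)\le2H/t$.

Now take any finitely supported prior on $\cD$. By the chain rule, $\cI_\Delta(t)$ exceeds the average of its conditional versions given the cell by an amount in $[0,\log K]$. So $J(\Delta)$ exceeds the average of its conditional versions by at most $2\eps^{-1}\log K$. Finally, $m_\Delta(1)\le J(\Delta)$.
\end{proof}

\subsection{Entropy bounds and localization}

The next bound does not depend on the size of the parameters. This is what allows unbounded components.

\begin{lemma}[Polynomial families]\label{lem:entropy}
Let $0<\eta\le1$ and $\rho>0$.
\begin{enumerate}
\item[(a)] Consider the image of a polynomial map of degree at most three in $v\ge1$ real variables. Any $\eta\rho$-separated subset of it within the ball of radius $\rho$ about $0$ has at most $\exp\{Cv\log(2/\eta)\}$ points.
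\item[(b)] For $B\in\R^{p\times q}$, let $\Pi_B$ be the orthogonal projector of $\R^n$ onto the graph $\{(x,Bx):x\in\R^q\}$. If $B$ ranges over an affine space of dimension at most $v$, any $\eta\sqrt n$-separated set of these projectors in Frobenius norm has at most $\exp\{C(v+n)\log(2/\eta)\}$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
We first prove a general claim. Let $\psi$ be a nowhere vanishing, vector-valued polynomial on $\R^v$ of degree at most $\ell$, where $1\le\ell\le v$. Let $0<\tau\le1/2$. Suppose that $K$ of its values have pairwise squared cosines at most $e^{-\tau\ell}$. We claim that $\log K\le Cv\log(1/\tau)$.

Put $\lambda=16/\tau^2$, and choose an integer $j$ with $\lambda v\le j\ell\le2\lambda v$. All the tensors $\psi(w)^{\otimes j}$ lie in a space of dimension at most
\[
\Lambda=\binom{v+j\ell}{v}\le\{e(1+2\lambda)\}^v\le\tfrac12e^{\tau\lambda v}.
\]
The Gram matrix $G$ of the $K$ normalized tensors therefore satisfies
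\[
K^2=(\tr G)^2\le\Lambda\tr G^2\le\Lambda(K+K^2e^{-\tau j\ell})\le\Lambda K+K^2/2 .
\]
Thus $K\le2\Lambda$, which proves the claim.

For (a), call the map $F$, take $\psi=(\rho,F)$ and $\ell=3$, and add dummy variables if $v<3$. For two points in the ball, the squared sine of the angle is at least $\|F-F'\|^2/(4\rho^2)$. So we can take $\tau=\eta^2/12$.

For (b), let $\psi$ be the exterior product of the $q$ vectors $(e_i,Be_i)$. Take $\ell=n$ and use $v+n$ variables. In terms of the principal angles $\vartheta_i$ between two graphs, the squared cosine is
$\prod_i\cos^2\vartheta_i\le\exp(-\sum_i\sin^2\vartheta_i)=\exp(-\F{\Pi_B-\Pi_{B'}}^2/2)$.
So we can take $\tau=\eta^2/2$.
\end{proof}

By taking maximal separated sets, every subset of one of these families has a net of the stated size made of its own points.

\begin{lemma}[Localization]\label{lem:local}
We have $\Rk(\cK)\le C(d+h)$. Moreover, for $0<\eps\le1$ and $\rho^2=\eps^{-3}(d+h)$, the local classes \eqref{eq:local} satisfy
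\[
\Rk(\cK)\le(1+\eps)\sup_{\Theta_0\in\cK}\Rk(\cD)+C\eps(d+h).
\]
\end{lemma}

\begin{proof}
Assume $r+s\ge1$, since otherwise $\cK=\{0\}$. The cone $\cK-\cK$ is a union of at most $\binom{pq}{s}^2$ images of quadratic maps in $2d+2s$ variables. Let $W$ be the supremum of $\langle Z,M\rangle$ over its points with $\F M\le1$. Lemma~\ref{lem:entropy}(a), Dudley's entropy integral and Gaussian concentration give $\E W^4\le C(d+h)^2$.

Fix a finitely supported prior on $\cK$. With data $\Theta+Z/\sqrt t$, least squares over the support has error at most $2W/\sqrt t$, by the basic inequality. Taking $t=1$ proves the first claim.

An observation with noise variance $1/(1+\eps)$ is equivalent to two independent observations with variances $1/\eps$ and $1$. Let $\Theta_0$ be the least-squares estimate from the first. Apply to the second a minimax rule for $\Theta_0+\cD$, projected onto the ball of radius $\rho$ about $\Theta_0$. When $\F{\Theta-\Theta_0}\le\rho$, its conditional risk is at most $\Rk(\cD)$. Otherwise its loss is at most $4\F{\Theta-\Theta_0}^2$, which contributes at most
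\[
4\rho^{-2}\,\E\F{\Theta-\Theta_0}^4\le C\eps(d+h).
\]
Since $\cK$ is a cone, its minimax risk at variance $1/(1+\eps)$ is $\Rk(\cK)/(1+\eps)$. The second claim follows.
\end{proof}

\subsection{Construction of the splittings}

For each $\Delta\in\cD$, fix one representation $\Theta_0+\Delta=L+S+\Gamma$ with $L\in\cM_r$, $S\in\cS_s$ and $\Gamma\in\cC$. Define
\begin{equation}\label{eq:B}
B=\Theta_0-S-\Gamma=L-\Delta .
\end{equation}
The matrix $B$ may be arbitrarily large. The first expression describes it through $S$ and $\Gamma$, and the second shows that it is within $\rho$ of $\cM_r$.

We use the following theorem of \citet{guruswami2012}. For every matrix $B$ and integers $k\ge r\ge1$, some set of at most $k$ rows has a span $V$ with
\[
\F{B(I-P_V)}^2\le\frac{k+1}{k+1-r}\sum_{j>r}\sigma_j(B)^2 .
\]

\begin{lemma}[Row selection]\label{lem:rows}
Let $r\ge1$, let $B$ be within $\rho$ of $\cM_r$, and let $k=2r+\lceil r/\eta^4\rceil$. Then some set of at most $k$ rows of $B$ has a span $V$ with
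\[
\F{B(I-P_V)}^2\le2\rho^2,\qquad\|B(I-P_V)\|_{(r)}^2\le2\eta^2\rho^2 .
\]
\end{lemma}

\begin{proof}
Start with at most $2r$ rows that give the first inequality. Write $G=B(I-P_V)B^\top$ and $j=\lceil r/\eta^4\rceil$. If $G=0$, we are done. Adding a row $i$ with $G_{ii}>0$ decreases $\tr G$ by $(G^2)_{ii}/G_{ii}$. The best such decrease is at least $\tr G^2/\tr G$.

Add rows as long as the best decrease exceeds $2\rho^2/j$. This stops within $j$ steps, and then $\tr G^2\le4\rho^4/j$. By Cauchy--Schwarz, the $r$ largest eigenvalues of $G$ sum to at most $(r\tr G^2)^{1/2}\le2\eta^2\rho^2$.
\end{proof}

\begin{lemma}[Splitting at small rank]\label{lem:small}
Suppose that $r\ge1$, $r+r_0=o(n)$ and $s=o(d)$. Fix $0<\eta\le1/12$. Then, uniformly in $\Theta_0$ and $\rho$, the class $\cD$ has a $(12\eta,r',H,K)$-splitting with
\[
r'=\lfloor(1+2\eta^2)r\rfloor,\qquad H=h+o(d),\qquad\log K=o(d).
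\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:rows} to $B$ and $B^\top$. This gives row indices $J_1$ and column indices $J_2$, at most $k=O(r)$ of each. Let $V$ be the row span of $B_{J_1,:}$, and $U$ the column span of $B_{:,J_2}$. Put
\[
N=B-P_UBP_V,\qquad X_1=L-P_UBP_V=\Delta+N .
\]
From the orthogonal decomposition $N=(I-P_U)B+P_UB(I-P_V)$, we get $\F N\le2\rho$ and $\|N\|_{(r)}\le3\eta\rho$. Hence $\F{X_1}\le3\rho$. Since $Q\Delta=\Delta$,
\begin{equation}\label{eq:decomp}
\Delta=QX_1-QN,\qquad X_1\in\cM_r+U\otimes V .
\end{equation}

\textbf{Step 1: the remainder has only the entropy of a support.}
By \eqref{eq:B},
\begin{equation}\label{eq:cross}
B_{J_1,:}=(\Theta_0-S)_{J_1,:}-G_1V_0^\top,\qquad B_{:,J_2}=(\Theta_0-S)_{:,J_2}-U_0G_2,
\end{equation}
where $G_1$ and $G_2$ have at most $kr_0$ entries each. Also $P_UBP_V=B_{:,J_2}MB_{J_1,:}$ for a matrix $M$ with at most $k^2$ entries. Because $Q\Gamma=0$,
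\[
QN=Q(\Theta_0-S)-Q(B_{:,J_2}MB_{J_1,:}).
\]
Fix $J_1$, $J_2$ and a set of $s$ positions containing the support of $S$. The right side is then a cubic polynomial in at most $s+2kr_0+k^2=o(d)$ variables. The logarithm of the number of these discrete choices is at most $2k\log n+h+s=h+o(d)$.

By Lemma~\ref{lem:entropy}(a), the matrices $-QN$ have an $\eta\rho$-net made of at most $e^{h+o(d)}$ of them. Let $E$ be a nearest net point. Then $\F E\le2\rho$. Moreover $\|QN\|_{(r)}\le2\|N\|_{(r)}$ and $\|\cdot\|_{(2r')}\le\|\cdot\|_{(4r)}\le2\|\cdot\|_{(r)}$. Hence $\|E\|_{(2r')}\le12\eta\rho$, which proves property (iii).

\textbf{Step 2: the subspaces have negligible entropy.}
We can write $P_V=B_{J_1,:}^\top M'B_{J_1,:}$ for a matrix $M'$ with at most $k^2$ entries. By \eqref{eq:cross}, this involves $S$ only through its entries in the selected rows. Given $J_1$, the logarithm of the number of possible supports of those entries is at most
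\[
s\log(ekn/s)=o(d),
\]
because $kn\asymp d$ and $s=o(d)$. Given $J_1$ and this support, $P_V$ lies in the image of a cubic map in $o(d)$ variables. Also $\F{P_V}\le\sqrt k=O(\sqrt r)$. The same holds for $P_U$.

Lemma~\ref{lem:entropy}(a) therefore partitions $\cD$ into $e^{o(d)}$ classes. Each class has fixed subspaces $U',V'$ of dimension at most $k$ such that, throughout the class,
\[
\F{P_U-P_{U'}}\le\eta^2\sqrt r,\qquad\F{P_V-P_{V'}}\le\eta^2\sqrt r .
\]

\textbf{Step 3: passing to fixed anchors.}
The symmetric matrix $T_U=I+P_{U'}-P_U$ maps $U$ into $U'$. Define $T_V$ likewise. By \eqref{eq:decomp}, $T_UX_1T_V\in\cM_r+U'\otimes V'$.

Splitting the spectrum at level $\eta$ gives $P_{U'}-P_U=D_U+F_U$, where $\|D_U\|_2\le\eta$ and $F_U$ has rank at most $\eta^2r$. Do the same for $V$, and set $X_2=(I+D_U)X_1(I+D_V)$. Then $\F{X_2-X_1}\le9\eta\rho$. The difference
\[
T_UX_1T_V-X_2=F_UX_1T_V+(I+D_U)X_1F_V
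\]
has rank at most $2\eta^2r$. With $\bar U=U'+\operatorname{col}(U_0)$ and $\bar V=V'+\operatorname{col}(V_0)$, it follows that
\[
X_3:=QX_2\in\cM_{r'}+\bar U\otimes\bar V,\qquad\F{X_3-QX_1}\le9\eta\rho .
\]
Also $\F{X_3}\le4\rho$, and $X_3$ has rank at most $2(r+k)\le3k$.

\textbf{Step 4: removing the free block by symmetry.}
Fix a class. Let $\mathcal G$ be the group of maps $M\mapsto O_1MO_2^\top$, where $O_1,O_2$ are orthogonal and fix $\bar U,\bar V$ pointwise. These maps preserve rank and Frobenius norm, and fix every element of $\bar U\otimes\bar V$.

Fix subspaces $U^+\supseteq\bar U$ and $V^+\supseteq\bar V$ by adding $3k$ dimensions to each, or all the remaining dimensions if there are fewer. Since $X_3$ has rank at most $3k$, some $g\in\mathcal G$ moves it into $U^+\otimes V^+$. The matrices of rank at most $3k$ in that space form the image of a quadratic map in at most $6k(r_0+4k)=o(d)$ variables.

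By Lemma~\ref{lem:entropy}(a), the class splits into $e^{o(d)}$ cells. Each cell has a representative $X_3^*$, with its own $g^*$, such that $\F{gX_3-g^*X_3^*}\le\eta\rho$ throughout the cell. Write $X_3^*=L^*+\Gamma^*$ with $L^*\in\cM_{r'}$ and $\Gamma^*\in\bar U\otimes\bar V$, and define
\[
X=g^{-1}g^*X_3^*=g^{-1}g^*L^*+\Gamma^* .
\]
The matrix $\Gamma^*$ may be very large, but it is constant on the cell. This proves property (ii). Finally $\F{X-X_3}\le\eta\rho$, so \eqref{eq:decomp} gives $\F{\Delta-X-E}\le11\eta\rho$.
\end{proof}

\begin{lemma}[Splitting at proportional rank]\label{lem:large}
Suppose that $r_0=o(n)$ and $s=o(pq)$. Fix $0<\eta\le1/12$. Then, uniformly in $\Theta_0$ and $\rho$, the class $\cD$ has an $(8\eta,r',0,K)$-splitting with $r'=\lfloor r+3\eta n\rfloor$ and $\log K=o(n^2)$.
\end{lemma}

\begin{proof}
Rescale all matrices so that $\rho=\sqrt n$. For a fixed support, $B$ ranges over an affine space of dimension at most $s+r_0^2=o(n^2)$. There are $e^{o(n^2)}$ supports. By Lemma~\ref{lem:entropy}(b), we can form $e^{o(n^2)}$ cells, each with a fixed $B^*$ such that $\F{\Pi_B-\Pi_{B^*}}\le\eta^3\sqrt n$ throughout the cell.

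For $x\in\ker L$ we have $Bx=-\Delta x$. Define $(u,w)=(\Pi_{B^*}-\Pi_B)(x,-\Delta x)$, which is linear in $x$. Then $(x+u,-\Delta x+w)$ lies in the graph of $B^*$, so
\begin{equation}\label{eq:graph}
(B^*+\Delta)(x+u)=w+\Delta u .
\end{equation}
At most $\eta n$ singular values of $\Delta$ exceed $\eta^{-1/2}$. Require $x$ and $u$ to be orthogonal to the corresponding right singular vectors. At most $\eta n$ eigenvalues of $\Pi_{B^*}-\Pi_B$ exceed $\eta^2$ in modulus. Require $(x,-\Delta x)$ to be orthogonal to the corresponding eigenvectors.

Together with $Lx=0$, these are at most $r+3\eta n$ linear conditions on $x$. Under them, $\|(u,w)\|\le2\eta^{3/2}\|x\|\le\|x\|/2$. So $x\mapsto x+u$ is injective, and the vector in \eqref{eq:graph} has norm at most $4\eta\|x\|\le8\eta\|x+u\|$.

Thus $B^*+\Delta$ has operator norm at most $8\eta$ on a subspace of codimension at most $r'$. It is therefore within $8\eta\sqrt n$ of $\cM_{r'}$ in Frobenius norm. Take $E=0$, and let $X$ be a point of $\cM_{r'}-B^*$ nearest to $\Delta$.
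\end{proof}

\subsection{The low-rank ingredient}

\begin{lemma}\label{lem:lowrank}
For $0\le r\le\min(p,q)$, we have $\Rk(\cM_r)\le r(n-r+2\sqrt n+2)$.
\end{lemma}

\begin{proof}
The cases $r=0$ and $r=\min(p,q)$ are immediate. Otherwise put $a=p-r$ and $b=q-r$. Tilt the uniform law on rank-$a$ orthogonal projectors $P$ of $\R^p$ by $\exp(-\F{PY}^2/4)$, and write $\langle\cdot\rangle$ for the resulting average. Use the estimator $Y-g(Y)$, where $g=\langle PY\rangle$. Differentiation gives
$\operatorname{div}g=aq-\tfrac12(\langle\F{PY}^2\rangle-\F g^2)$.
As in \citet{leung2006}, Stein's identity shows that the risk equals
\begin{equation}\label{eq:sure}
pq-2aq+\E\langle\F{PY}^2\rangle .
\end{equation}

\textbf{The smallest eigenvalues.}
Let $x_1\ge\dots\ge x_r\ge y_1\ge\dots\ge y_a$ be the eigenvalues of $YY^\top$. Rotate so that the signal lies in the first $r$ rows. Projecting all rows of $Y$ onto the span of the first $r$ leaves a residual whose squared norm is $\chi^2_{ab}$. By the Eckart--Young theorem, $\E\sum_jy_j\le ab$.

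\textbf{Coordinates for $P$.}
Work in an eigenbasis of $YY^\top$. Take a uniform orthonormal $p\times a$ frame, with top block $F_1\in\R^{r\times a}$ and bottom block $F_2$. In the polar decomposition $F_2=O(F_2^\top F_2)^{1/2}$, invariance shows that $O$ is independent of $F_1$. Multiplying the frame by $O^\top$ gives the blocks $F=F_1O^\top$ and $(I-F^\top F)^{1/2}$. Therefore
\[
\F{PY}^2=\sum_jy_j+\sum_{i,j}(x_i-y_j)F_{ij}^2 .
\]
Before tilting, $F$ has the law of an $r\times a$ block of a Haar orthogonal matrix of order $r+a$. Its density is proportional to $\det(I-F^\top F)^{-1/2}$ on $\{\|F\|_2<1\}$ \citep[Chapter~7]{eaton1989}.

Fix a row $f^\top$ of $F$ and condition on the other rows $F_-$. With $M=I-F_-^\top F_-$, the determinant equals $\det(M)(1-z)$, where $z=f^\top M^{-1}f$. Condition also on the direction of $f$. The contribution of this row to the double sum is then $4tz$ for some $t\ge0$. After tilting, $z$ has density proportional to
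\[
z^{a/2-1}(1-z)^{-1/2}e^{-tz},\qquad0<z<1 .
\]

\textbf{A scalar bound.}
Write $\mu=\E_tz$ and $\Phi(t)=t\mu$. We claim that $2\Phi\le a+\sqrt a+1$. We have $\Phi(0)=0$, and $\Phi(t)\to a/2$ as $t\to\infty$. It therefore suffices to consider critical points, where $t\operatorname{Var}(z)=\mu$. Integration by parts gives
\[
t\,\E_t[z(1-z)]=\tfrac a2(1-\mu)-\tfrac12\mu .
\]
At a critical point this reads $2\Phi=a+\xi$, where $\xi=\mu/(1-\mu)$. If $a=1$, then $\mu\le1/2$, so $\xi\le1$.

If $a\ge2$, compare $1-z$ with a Gamma variable of shape $1/2$ and the same mean. The ratio of their densities is log-concave, so the first density exceeds the second only on an interval. Hence $1-z$ is smaller in convex order, and $\operatorname{Var}(z)\le2(1-\mu)^2$. At a critical point $\operatorname{Var}(z)=\mu^2/\Phi$. Thus $\xi^2\le2\Phi=a+\xi$, and $\xi\le\sqrt a+1$. This proves the claim.

Summing over the $r$ rows bounds \eqref{eq:sure} by
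\[
pq-2aq+ab+r(2a+2\sqrt a+2)=r(n-r+2\sqrt a+2).\qedhere
\]
\end{proof}

\subsection{Upper and lower bounds}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
By \eqref{eq:reduce}, we must show $\Rk(\cK)\le r(n-r)+2h+o(\Psi)$. It suffices to do so along a further subsequence of any given subsequence. If $d+h=o(r_0^2)$ or $r=s=0$, use the first claim of Lemma~\ref{lem:local}. So assume $r+s\ge1$ and $r_0^2=O(d+h)$.

Fix $0<\eps\le1/2$ and $0<\eta\le1/12$. Suppose that every local class with $\rho^2=\eps^{-3}(d+h)$ has a $(12\eta,r',H,K)$-splitting. Lemmas~\ref{lem:add} and~\ref{lem:local} then give
\begin{equation}\label{eq:master}
\Rk(\cK)\le\frac{1+\eps}{1-\eps}\{\Rk(\cM_{r'})+2H\}+C(\eps+\eta\eps^{-4})(d+h)+\frac{C\log K}{\eps}.
\end{equation}
In each case below, we take the limit along the sequence, then let $\eta\to0$, and then let $\eps\to0$. Lemma~\ref{lem:lowrank} is applied at rank $\min(r',p,q)$.

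\textbf{Case 1: $r=0$.}
The class $\cD$ lies in $\binom{pq}{s}$ affine spaces of dimension at most $s$. Take $X=0$, $r'=0$ and $K=1$. Let $E$ be a nearest point in an $\eta\rho$-net of $\cD$. Then $H=h+O(s)=(1+o(1))h$, and \eqref{eq:master} gives the result.

\textbf{Case 2: $r/n$ is bounded away from zero.}
Assumption~\ref{asp} gives $r_0=o(n)$, and $\Psi\asymp n^2$. Use Lemma~\ref{lem:large} in \eqref{eq:master}. Lemma~\ref{lem:lowrank} gives $\Rk(\cM_{r'})\le r(n-r)+3\eta n^2+o(n^2)$, as required.

\textbf{Case 3: $1\le r=o(n)$.}
Here $d+h=o(n^2)$, so $r_0=o(n)$. Enlarge $\cK$ by replacing $r$ with $\bar r=\max(r,\lfloor\eps h/n\rfloor)=o(n)$. This is allowed, since Lemmas~\ref{lem:local} and~\ref{lem:small} do not use the restriction $r_0+r\le\min(p,q)$. The number $\bar d=\bar rn$ satisfies $\eps h/2\le\bar d\le d+\eps h$. Since $\log(pq/s)\to\infty$, it follows that $s=o(\bar d)$.

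Lemma~\ref{lem:small} now applies, with $H=h+o(\bar d)$ and $\log K=o(\bar d)$. Lemma~\ref{lem:lowrank} gives $\Rk(\cM_{r'})\le(1+2\eta^2+o(1))\bar d$. Then \eqref{eq:master}, applied to the enlarged class, gives $\Rk(\cK)\le(1+o(1))(d+2h)$. Finally $d\sim r(n-r)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Fix frames $U_\Delta,V_\Delta$ as in \eqref{eq:model}. The linear space
\[
T=\cC\oplus\{U_\Delta G_1+G_2V_\Delta^\top:\ G_1\in\R^{r\times q},\ G_2\in\R^{p\times r}\}
\]
has dimension $r_0^2+r(n-r)$. For $\Gamma\in\cC$ and $S\in\cS_s$, the class $\cT$ contains
\begin{align*}
&\Gamma+\lambda(U_\Delta+G_2/\lambda)(V_\Delta^\top+G_1/\lambda)+S\\
&\qquad=\lambda U_\Delta V_\Delta^\top+(\Gamma+U_\Delta G_1+G_2V_\Delta^\top+S)+G_2G_1/\lambda .
\end{align*}
The Bayes risk of a finitely supported prior is translation invariant and continuous in the support points. Letting $\lambda\to\infty$, and then using product priors, gives
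\begin{equation}\label{eq:tangent}
\Rk(\cT)\ge\Rk(T+\cS_s)\ge\dim T+\Rk(P_{T^\perp}\cS_s).
\end{equation}
This suffices if $s=0$.

Otherwise we use the classical spike prior. Choose $s$ disjoint blocks of $b=\lfloor pq/s\rfloor\to\infty$ entries. Independently in each block, place one spike at a uniform position, with a uniform sign and magnitude $\mu=\sqrt{2(1-\eps)\log b}$. We claim that $m_S(1)\ge(1-o(1))s\mu^2$.

Reveal the signs, which can only lower the Bayes risk. By symmetry, consider a block with a positive spike in position one and noise $z_1,\dots,z_b$. Its Bayes risk is $\mu^2(1-\E w)$, where
\[
w=\frac{e^{\mu^2+\mu z_1}}{e^{\mu^2+\mu z_1}+\sum_{j\ge2}e^{\mu z_j}}
\]
is the posterior weight of the true position. With probability tending to one, at least $b^{\eps/2}$ of the $z_j$ exceed $\mu$, and $e^{\mu z_1}\le b^{\eps/4}$. Thus $\E w\to0$, which proves the claim.

The matrix $S$ is centered, and its covariance is diagonal with entries at most $\mu^2/b$. Hence $\E\F{P_TS}^2\le(\mu^2/b)\dim T=o(\dim T)$. Observing $S+Z$ is at least as informative as observing its projection onto $T^\perp$. Therefore
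\[
m_{P_{T^\perp}S}(1)\ge m_S(1)-\E\F{P_TS}^2\ge(1-\eps-o(1))\,2h-o(\dim T).
\]
Substitute this into \eqref{eq:tangent} and let $\eps\to0$.
\end{proof}

\section{Proofs of the Corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:components}]
Take two pairs in $\mathcal P$, and put $D=L-L'$ and $F=S-S'$. Let $U$ be the span of the left frame of $L$, and $V'$ the span of the right frame of $L'$. Then $(I-P_U)D(I-P_{V'})=0$. So $D$ is the orthogonal sum of $D_1=P_UD$ and $D_2=(I-P_U)DP_{V'}$.

Each squared entry of $D_1$ is at most $\nu$ times the squared norm of its column. The same holds for $D_2$ with rows. The support of $F$ has at most $2\kappa$ positions in each row and column. Consequently,
\[
|\langle D,F\rangle|\le\sqrt{2\kappa\nu}\,(\F{D_1}+\F{D_2})\F F\le\sqrt{\kappa\nu}\,(\F D^2+\F F^2).
\]
Apply this to two posterior draws. For every finitely supported prior on $\mathcal P$, the Bayes risk for the sum is within a factor $1\pm2\sqrt{\kappa\nu}$ of the Bayes risk for the pair. The minimax theorem applies to both losses, so Theorem~\ref{thm:main} gives the upper bound.

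For the lower bound, repeat the argument for \eqref{eq:tangent} with frames that satisfy the row bound strictly. For large $\lambda$, the perturbed frames still satisfy it. If $\kappa\ge s$, the spike prior needs no change.

Otherwise, each row or column count is a sum of independent Bernoulli variables with total mean at most $2s/\min(p,q)\le\kappa/6$. By Chernoff's bound, some count exceeds $\kappa$ with probability at most $n2^{-\kappa}=o(1)$. Condition the prior on the complementary event. Since $\F S^2=s\mu^2\le2h$, this lowers $m_{P_{T^\perp}S}(1)$ by at most $o(h)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
Let $X$ be finitely supported in $\cT^\beta$, and choose $\widetilde X\in\cT$ within $\beta$ of $X$. Put $\alpha=\eps^2$. For any two support points,
\[
\F{X-X'}^2\le(1+\alpha)\F{\widetilde X-\widetilde X'}^2+8\beta^2/\alpha,
\]
and the same holds with the roles exchanged. Lemma~\ref{lem:compare} gives
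\[
\cI_X(1)\le\cI_{\widetilde X}(1+\alpha)+\frac{2\beta^2}{\alpha},\qquad
\cI_X(1-\eps)\ge\cI_{\widetilde X}\Big(\frac{1-\eps}{1+\alpha}\Big)-\frac{2\beta^2}{\alpha}.
\]
Since $\cT$ is a cone, $m_{\widetilde X}(t)\le\Rk(\cT)/t$. By \eqref{eq:J},
\[
m_X(1)\le\frac{\Rk(\cT)}{\eps}\log\frac{(1+\alpha)^2}{1-\eps}+\frac{8\beta^2}{\eps^3}
\le(1+3\eps)\Rk(\cT)+\frac{8\beta^2}{\eps^3}.
\]
The second assertion follows from Theorem~\ref{thm:main} and $\cT\subseteq\cT^\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
We use the following inequality \citep{leung2006,dalalyan2008}. Given fixed vectors $f_j$, prior weights $\pi_j$ and $y\sim N(\theta,\tau^2I)$, average the $f_j$ with weights proportional to $\pi_j\exp(-\|y-f_j\|^2/(4\tau^2))$. The risk of this average is at most
\[
\min_j\{\|f_j-\theta\|^2+4\tau^2\log(1/\pi_j)\}.
\]

Let $\alpha=(\log pq)^{-1/4}$, and let $Z'$ be independent standard Gaussian noise. The matrices $Y'=Y+\alpha Z'$ and $Y''=Y-Z'/\alpha$ are independent. From $Y'$, compute a minimax estimate for every pair $(r,s)$, both with and without the anchors. Aggregate these estimates using $Y''$, with $\pi_j\propto(1+r)^{-2}(1+s)^{-2}$. On each candidate class $\mathcal A$, the risk is at most
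\[
(1+\alpha^2)\Rk(\mathcal A)+C(1+\alpha^{-2})\log(2+r+s).
\]
For $r+s\ge1$ and $s\le pq/e$, we have $\log(2+r+s)\le C(d+h)/\log(pq)$. To check this, treat $s\le\sqrt{pq}$ and $s>\sqrt{pq}$ separately. So the second term is $o(d+h)$, and Theorem~\ref{thm:main} gives both claims. Averaging over $Z'$ removes the randomization without increasing the risk.
\end{proof}

\end{document}
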